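# The Exact Price of Adaptation in the Fixed Budget Best Arm Identification Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carpentier and Locatelli (2016) showed that a learner with a fixed budget $T$, who does not know the complexity $H$ of a $K$-armed bandit, loses a factor of order $\log K$ in the error exponent. We determine this price exactly, for every $K$, and give an explicit strategy that attains it. For rewards in $[0,1]$, the best guarantee in terms of $H$ is
$$\exp\Big(-\frac{2T}{N_KH}+o(T)\Big),$$
where $N_K$ is given by a recursion, with $N_2=4$ and $N_3=32/7$. The result extends to every complexity whose inverse square root is a symmetric, concave and homogeneous function of the gaps. For Gaussian arms, it gives the exact worst-case ratio between the fixed budget and fixed confidence complexities. For all these complexities, it also answers positively the question of Komiyama, Tsuchiya and Honda (2022) on whether their oracle rate is achievable. The optimal strategy is Successive Rejects with a right of appeal. For $K\ge3$, every elimination strategy with a fixed schedule turns out to be inadmissible.

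**Keywords:** Bandit Theory, Best Arm Identification, Fixed Budget Setting, Adaptation, Admissibility.

## 1. Introduction

A learner may draw $T$ samples adaptively from $K$ distributions, and must then name the one with the highest mean. When the confidence level is fixed instead of the budget, the asymptotic theory is complete: there is a formula for the number of samples needed, and a strategy that attains it (Garivier and Kaufmann, 2016).

With a fixed budget, no strategy is best on all problems at once. One therefore chooses a complexity $C$ and asks for the largest $R$ such that a single strategy errs with probability at most $\exp(-RT/C+o(T))$ on every problem. The usual choice is $H$, the sum of the inverse squared gaps. For this choice, Audibert, Bubeck and Munos (2010) and Carpentier and Locatelli (2016) proved that $R$ is of order $1/\log K$. For general $K$, to our knowledge, its value was known only as a limit of optimization problems over functions, approached by strategies that cannot be computed in practice (Komiyama et al., 2022).

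We solve this problem for a class of complexities that contains $H$ and the Gaussian fixed confidence complexity. A recursion associates $K$ numbers $n_1,\dots,n_K$ to $C$. With noise level $\sigma^2$, the guarantee $\exp(-T/(2\sigma^2C)+o(T))$ can be achieved on all problems if and only if
$$n_1+\dots+n_K\le1 .$$

The number $n_k$ is the share of the budget owed to the arm of rank $k$. The difficulty is that this share suffices only if that arm is compared with *all* the samples of the better arms, including those drawn after it has been set aside. These later samples may overturn the comparison when part of the budget is already spent. We show that a simple appeal procedure handles this with no loss in the exponent.

Section 2 gives the setting and Section 3 reviews earlier work. Section 4 states the main results and Section 5 proves them. Section 6 treats elimination strategies.

## 2. Setting

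**Learning setting.** There are $K\ge2$ arms. The $s$-th pull of arm $a$ returns $X_{a,s}$, drawn from a distribution $\nu_a$ with mean $\mu_a$, and all these variables are independent. We write $\hat\mu_a(s)$ for the average of $X_{a,1},\dots,X_{a,s}$. We consider two models:

- the *Gaussian model*, in which all arms have variance $\sigma^2$;
- the *bounded model*, in which rewards lie in $[0,1]$ and we set $\sigma^2=1/4$.

In both, the rewards are $\sigma^2$-sub-Gaussian. Our upper bounds use only this property.

**Objective.** A problem $\mathcal G=(\nu_a)_a$ has a unique best arm $b$. After at most $T$ adaptively chosen pulls, the learner returns an arm $\hat k_T$. It wants $\mathbb P(\hat k_T\ne b)$ to be small. The gaps $\mu_b-\mu_a$, for $a\neq b$, are listed as $\Delta_1\le\dots\le\Delta_{K-1}$.

**Problem dependent complexity.** A complexity $C=\Gamma(\Delta)^{-2}$ is *regular* if $\Gamma:(0,\infty)^{K-1}\to(0,\infty)$ is symmetric, concave, homogeneous of degree one, and at most a constant times the smallest gap. The last condition only excludes guarantees that already fail on the two best arms. Being concave and positive, $\Gamma$ is nondecreasing.

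The complexities $H=\sum_j\Delta_j^{-2}$, $(\sum_j\Delta_j^{-r})^{2/r}$ for $r>0$, and $\Delta_1^{-2}$ are regular, because power means with negative exponent are concave. Another example is
$$C_{\rm fc}=\min_{w}\ \max_{1\le j<K}\ \frac{1/w_0+1/w_j}{\Delta_j^2},$$
where $w$ ranges over probability vectors on $\{0,\dots,K-1\}$. Indeed, the set $\{C_{\rm fc}\le1\}$ is a projection of the convex set of pairs $(\Delta,w)$ with $\Delta_j\ge\sqrt{1/w_0+1/w_j}$ for all $j$, and concavity follows by homogeneity.

The *price of adaptation* to $C$ is the infimum of the numbers $L$ for which some sequence of strategies satisfies, on every problem of the model,
$$\mathbb P(\hat k_T\neq b)\le\exp\Big(-\frac{T}{2\sigma^2L\,C}+o(T)\Big).$$

## 3. Literature review

**Fixed confidence setting.** For Gaussian arms, $(2\sigma^2C_{\rm fc}+o(1))\log(1/\delta)$ samples are necessary and sufficient on average to reach confidence $1-\delta$ (Garivier and Kaufmann, 2016). The quantity $1/(2\sigma^2C_{\rm fc})$ is also the error exponent of the best static allocation for known means (Glynn and Juneja, 2004). The price of adaptation to $C_{\rm fc}$ thus measures how much harder a fixed budget is. It equals $1$ for two arms (Kaufmann, Cappé and Garivier, 2016), and Qin (2022) asked what happens in general.

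**Fixed budget setting.**

- *Lower bounds.* Carpentier and Locatelli (2016) proved that for large $T$, every strategy errs with probability at least $\frac16\exp(-400T/(H\log K))$ on some problem. Degenne (2023) showed that the price for $C_{\rm fc}$ also grows like $\log K$, and Goldberger (2026) that it exceeds $1$ as soon as $K\ge3$. For any $C$, Komiyama et al. (2022) bounded the rate $R$ by that of an oracle which sees the empirical distributions $\mathcal Q$ before choosing its allocation $w$ and its answer $J$:
$$R^{\rm go}=\inf_{\mathcal Q}\ \sup_{w,J}\ \inf_{\mathcal G:\ J\text{ not best in }\mathcal G}\ C(\mathcal G)\sum_aw_a\,\mathrm{KL}(\mathcal Q_a,\nu_a).$$
They left open whether $R^{\rm go}$ can be achieved.

- *Upper bounds.* Successive Rejects (Audibert et al., 2010) and Sequential Halving (Karnin, Koren and Somekh, 2013) are optimal for $H$ up to a constant factor. Other elimination rules are studied by Shahrampour, Noshad and Tarokh (2017), Wang, Tzeng and Proutiere (2023), and Khair and Komiyama (2026). Komiyama, Jang and Honda (2025) approach $R^{\rm go}/2$ for any $C$. Imbens, Qin and Wager (2025) showed that batched elimination dominates uniform sampling for $K\ge3$.

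The closest result we know of is in the preprint arXiv:2612.46213. It finds the exact optimum for every $K$, through a recursion, when the benchmark is the two-arm exponent, which here corresponds to $C=\Delta_1^{-2}$. The share $3-2\sqrt2$, which our schedule gives for $C_{\rm fc}$ with three arms, also appears there. We claim no novelty for these two cases. In both, the hardest alternatives lower the relevant competitors by the same amount, so that only their total number of samples matters. This is no longer true for $H$ when $K\ge4$.

## 4. Main results

### 4.1 First formulation of our results

Let $C=\Gamma^{-2}$ be regular. For $2\le k\le K$, define
$$\Gamma_k(\Delta_1,\dots,\Delta_{k-1})=\lim_{M\to\infty}\Gamma(\Delta_1,\dots,\Delta_{k-1},M,\dots,M),\qquad\gamma_k=\Gamma_k(1,\dots,1)^2 .$$
So $\Gamma_k^{-2}$ is the complexity when only $k$ arms are in contention. Set $n_1=2\gamma_2$ and, for $k\ge2$,
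$$n_k=\max_{z_1,\dots,z_{k-1}\ge0}\Big[\Gamma_k(1+z_1,\dots,1+z_{k-1})^2-\sum_{j<k}n_jz_j^2\Big].\tag{1}$$
Finally, let $N_K=N_K(C)=n_1+\dots+n_K$.

**Theorem 1.** *In both models, the price of adaptation to a regular complexity $C$ is exactly $N_K(C)$. More precisely:*

*(a) Let $T_0=2N_K/n_K$ and $T\ge T_0$. The strategy of Section 4.2, with $t_k=\lfloor Tn_k/N_K\rfloor$, satisfies on every problem*
$$\mathbb P(\hat k_T\ne b)\le(T+1)^{6K}\exp\Big(-\frac{T-T_0}{2\sigma^2N_K\,C}\Big).$$

*(b) For every $\varepsilon>0$ there are $K$ problems $\mathcal G^1,\dots,\mathcal G^K$, Gaussian or Bernoulli according to the model, such that arm $k$ is best in $\mathcal G^k$ and, for all large $T$, every strategy satisfies*
$$\max_{1\le k\le K}\Big[\mathbb P_{\mathcal G^k}(\hat k_T\ne k)\times\exp\Big(\frac{(1+\varepsilon)T}{2\sigma^2N_K\,C(\mathcal G^k)}\Big)\Big]\ge1 .$$

In particular, any guarantee given by a regular complexity that some strategy achieves is also achieved by the strategy of Section 4.2.

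**Corollary 2.**

1. *We have $N_2(H)=4$, $N_3(H)=32/7$, and $\log K+3\le N_K(H)\le\log K+4.23$ for all $K$.*
2. *We have $N_2(C_{\rm fc})=1$, $N_3(C_{\rm fc})=(1+\sqrt2)/2$, and $N_K(C_{\rm fc})=\log K+O(1)$.*
3. *For Gaussian or Bernoulli arms and any regular $C$, the oracle rate $R^{\rm go}$ equals $1/(2\sigma^2N_K)$ and is achievable.*

### 4.2 Technical and stronger formulation of the results

A *schedule* is a sequence of integers $t_1=t_2\ge t_3\ge\dots\ge t_K\ge1$ with $\sum_kt_k\le T$. Put $k(r)=\#\{j:t_j\ge r\}$.

In the following strategy, an arm that would be rejected receives a *mark* instead. When an arm is marked, its mark is its current empirical mean. A marked arm stays marked, but it can be pulled again and it can be returned. Ties are broken by the index of the arms.

**Successive Rejects with Appeals.** Initially no arm is marked. For $r=1,\dots,t_1$:

1. While more than $k(r)$ arms are unmarked, mark the unmarked arm with the lowest empirical mean.
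2. Pull $k(r)$ arms once each: all the unmarked arms, then the marked arms with the highest marks.
3. Replace the mark of each marked arm by its empirical mean if this is lower. Then mark every unmarked arm whose empirical mean is below the highest mark.

This uses $\sum_kt_k$ pulls. At the end, a marked arm $a$ has been pulled $m_a$ times, and its mark is $c_a=\hat\mu_a(s_a)$, where $s_a$ is its number of pulls when the mark was last set. Define
$$d_a=\hat\mu_a(m_a)-c_a,\qquad F_a=\frac1{s_a}-\frac1{m_a},\qquad\zeta_a=\frac{d_a}{\sqrt{F_a}},$$
with $\zeta_a=0$ if $s_a=m_a$. Thus $\zeta_a$ is the standardized rebound of arm $a$ above its mark.

The *challenger* $u$ is the marked arm with the largest $\zeta_a$. The *leader* $\ell$ is the unmarked arm with the highest empirical mean. If only one of them exists, return it. Otherwise,
$$\text{return }u\ \text{ if }\ d_u>\tfrac32\big(\hat\mu_\ell(t_1)-c_u\big),\qquad\text{and return }\ell\text{ otherwise.}\tag{2}$$
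The strategy uses neither $\sigma$ nor any information on the gaps.

Let $\mathcal P_k$ be the set of probability vectors $p_1\ge\dots\ge p_{k-1}$ that satisfy $p_1\le1/2$ if $k\ge3$. Define
$$A_k(t)=\max_{p\in\mathcal P_k}\frac{\big(\sum_{j<k}p_j\Delta_j\big)^2}{1/t_k+\sum_{j<k}p_j^2/t_j},\qquad B_k(t)=\max_{p}\frac{\big(\sum_{j<k}p_j\Delta_j\big)^2}{1/t_k+\sum_{j<k}p_j^2/t_k},$$
where the second maximum is over all probability vectors of length $k-1$.

**Theorem 3.** *For every schedule and every problem with $\sigma^2$-sub-Gaussian arms, Successive Rejects with Appeals satisfies, with $\rho=1+1/t_K$,*
$$\mathbb P(\hat k_T\ne b)\le(T+1)^{6K}\exp\Big(-\frac1{2\sigma^2\rho}\min_{2\le k\le K}\max\{A_k(t),B_k(t)\}\Big).$$

The term $B_k$ is what ordinary elimination obtains: an arm is compared with $k-1$ others, and all of them have $t_k$ samples. In $A_k$, the others count with their *final* sample sizes $t_j$.

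Here is the idea of the proof. In each round in which a marked arm is left idle, the pulls go to arms that stand above it, so evidence against it keeps accumulating. In each round in which it is pulled, this evidence may be lost, but its own sample is worth at least twice as much. The factor two is enough to rule out every marked arm except the challenger, and then to decide between the challenger and the leader.

## 5. Proof of the theorems

### 5.1 Proof of Theorem 3

**Step 1: Linear tests.** A *test* is a finite linear form $Z=\sum\alpha_{a,s}X_{a,s}$. Write $M(Z)=\sum\alpha_{a,s}\mu_a$, and give tests the Euclidean inner product of their coefficients. For a fixed test with $M(Z)>0$,
$$\mathbb P(Z\le0)\le\exp\Big(-\frac{M(Z)^2}{2\sigma^2\|Z\|^2}\Big).\tag{3}$$
Tests on different arms are orthogonal, and $\langle\hat\mu_a(r),\hat\mu_a(s)\rangle=1/\max(r,s)$. Viewing $d_a=\hat\mu_a(m_a)-\hat\mu_a(s_a)$ as a test, we get
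$$M(d_a)=0,\quad\|d_a\|^2=F_a,\quad\langle d_a,\hat\mu_a(m_a)\rangle=0,\quad\langle d_a,\hat\mu_a(r)\rangle\le0\ \text{ for }r\le m_a.\tag{4}$$
We show that every error forces $Z\le0$ for some test $Z$ in a deterministic list, and then take a union bound.

**Step 2: Two properties of the marks.** Marks never increase. By rules 1 and 3, the following holds just before the pulls of each round, and at the end.

**(P1)** The empirical mean of a marked arm is at least its mark. The empirical mean of an unmarked arm is at least every mark.

We also claim the following.

**(P2)** For each marked arm $v$ there are an integer $i\ge3$ and a set $S$ of $i$ arms such that:

- $S$ contains $v$ and every arm that was unmarked when $v$ was marked;
- the arms of $S$ are pulled in each of the first $t_i$ rounds, and $s_v\ge t_i$;
- $\hat\mu_a(t_i)$ is at least the initial mark of $v$, hence at least $c_v$, for every $a\in S$.

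Suppose that $v$ is marked by rule 1 in round $r$. Let $S$ be the set of unmarked arms just before, and let $i=|S|$. Then $k(r-1)\ge i>k(r)\ge2$, so $t_i=r-1$, and the claims hold.

If $v$ is marked by rule 3, its mean has fallen below the mark of an arm that was marked earlier. The pair $(i,S)$ of that arm then works for $v$. This proves (P2) by induction.

**Step 3: A reference average above each mark.** Fix a marked arm $v$, its pair $(i,S)$, and $p\in\mathcal P_i$. Put
$$\pi=\sum_jp_j^2,\qquad V=\frac1{t_i}+\sum_{j<i}\frac{p_j^2}{t_j},\qquad g=\frac1{t_i}-\frac1{m_v}.$$
Then $\pi\le p_1\le1/2$ and $F_v\le g$.

Call a pull *counted* if it is a pull of an arm of $S\setminus\{v\}$ in the first $t_i$ rounds, or if it occurs in a round in which $v$ is not pulled. For $a\ne v$, let $x_a$ be the number of counted pulls of $a$. For $1\le j<K$, let $t'_j$ be the number of rounds with at least $j$ counted pulls.

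We have $t_j'=0$ for $j\ge i$. Arm $v$ is pulled in exactly $\tau=m_v-t_i$ rounds after round $t_i$. So for $j<i$ we have $t'_j\ge\max(t_i,t_j-\tau)$, and therefore
$$\frac1{t'_j}-\frac1{t_j}\le\frac1{t'_j}-\frac1{t'_j+\tau}\le\frac1{t_i}-\frac1{t_i+\tau}=g.\tag{5}$$

The vector $x$ is a sum of $0$–$1$ vectors, one for each round, and $t'$ is the sum of their decreasing rearrangements. Hence $t'$ majorizes $x$. By the Hardy–Littlewood–Pólya theorem, $x=Dt'$ for a doubly stochastic matrix $D$ (Marshall, Olkin and Arnold, 2011, Chapter 2).

If the leader exists, it has a counted pull in every round that has one. We can then apply the same argument to the other arms and to $(t'_2,\dots,t'_{K-1})$, and so choose $D$ with $D_{\ell1}=1$.

Pad $p$ with zeros and let $q=Dp$. By Birkhoff's theorem, $q$ is a convex combination of permutations of $p$. By the Cauchy–Schwarz inequality,
$$q_a^2\le x_a\sum_{j<i}D_{aj}\,p_j^2/t'_j.\tag{6}$$

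For each $a$ with $x_a>0$, let $r_a$ be the largest sample size reached by $a$ at which its empirical mean is at least $c_v$. We claim that $r_a$ exists and that $x_a\le\rho r_a$. There are two cases.

- Suppose that $a$ is pulled in some round in which $v$ is not. Just before the last such pull, its mean is at least the current mark of $v$, by rule 2 and (P1). So $r_a\ge\max(x_a-1,t_K)$.
- Otherwise $a\in S$ and $x_a=t_i\le r_a$, by (P2).

Define $R=\sum_aq_a\hat\mu_a(r_a)$. Then $R\ge c_v$, and by (5) and (6),
$$\|R\|^2\le\rho\sum_{j<i}\frac{p_j^2}{t'_j}\le\rho\Big(\sum_{j<i}\frac{p_j^2}{t_j}+\pi g\Big).\tag{7}$$
If the leader exists, then $q_\ell=p_1$, and $r_\ell=t_1$ by (P1). With $h=\hat\mu_\ell(t_1)-c_v$, we get
$$R\ge c_v+p_1h,\qquad\|R-p_1\hat\mu_\ell(t_1)\|^2\le\rho\sum_{2\le j<i}p_j^2\Big(\frac1{t_j}+g\Big).\tag{8}$$

**Step 4: The four ways to err.**

*Case 1: $b$ is unmarked but is not the leader.* Then $Z=\hat\mu_b(t_1)-\hat\mu_\ell(t_1)\le0$, and $M(Z)^2/\|Z\|^2\ge t_1\Delta_1^2/2=A_2=B_2$.

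In each of the other cases, we construct a test with
$$Z\le0,\qquad\|Z\|^2\le\rho V,\qquad M(Z)\ge\sum_{j<i}p_j\Delta_j.\tag{9}$$
Up to terms with $M=0$, this test will be a mean of arm $b$ minus a weighted average of means of other arms. The weights will be a convex combination of permutations of $p$. Since $p$ is nonincreasing and $\Delta$ is nondecreasing, the last condition in (9) follows from the rearrangement inequality. We check the first two.

*Case 2: $b$ is marked but is not the challenger.* Apply Step 3 with $v=b$, and set
$$Z=\hat\mu_b(m_b)-R-\tfrac12d_b-\tfrac12\sqrt{F_b}\,\zeta_u .$$
We have $\hat\mu_b(m_b)-R\le d_b$ and $\sqrt{F_b}\,\zeta_u\ge\sqrt{F_b}\,\zeta_b=d_b$, so $Z\le0$.

By (4), the only cross term in $\|Z\|^2$ that may be nonzero is $\sqrt{F_b}\langle R,\zeta_u\rangle$, and it is nonpositive. Hence, by (7),
$$\|Z\|^2\le\frac1{m_b}+\|R\|^2+\frac{F_b}2\le\rho\Big(V-g+\pi g+\frac g2\Big)\le\rho V.$$

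*Case 3: $b$ is the challenger, and the leader is returned.* Apply Step 3 with $v=b$, and set
$$Z=\hat\mu_b(m_b)-R-\sqrt{1-\pi}\,d_b .$$
By (2), $d_b\le\frac32h$. Moreover
$$1-\sqrt{1-\pi}=\frac{\pi}{1+\sqrt{1-\pi}}\le\tfrac23p_1 .$$
So (8) gives $Z\le\frac23p_1d_b-p_1h\le0$. The three terms of $Z$ are orthogonal, so
$$\|Z\|^2\le\rho\big(V-g+\pi g+(1-\pi)g\big)=\rho V.$$

*Case 4: $b$ is the leader, and the challenger is returned.* Apply Step 3 with $v=u$. Move the weight of $b$ in $R$ to $u$, and set
$$R'=R-p_1\hat\mu_b(t_1)+p_1\hat\mu_u(m_u),\qquad Z=\hat\mu_b(t_1)-R'-\tfrac23d_u .$$
Since $R'$ is an average of numbers that are at least $c_u$, (2) gives $Z\le h-\frac23d_u<0$.

Let $G=1/t_i-1/t_1$. Then $F_u\le g\le G$ and $1/m_u\le1/t_1+G$. By (4) and (8),
$$\|Z\|^2=\frac1{t_1}+\|R'\|^2+\tfrac49F_u\le\rho\big(V-G+\pi G+\tfrac49G\big)\le\rho V.$$

Taking for $p$ a maximizer in $A_i$, we obtain $M(Z)^2/\|Z\|^2\ge A_i/\rho$ in Cases 2 to 4.

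**Step 5: The terms $B_i$.** In Cases 2 to 4, keep the same pair $(i,S)$. By (P2), $b\in S$. Let $p$ be a maximizer in $B_i$. Give weight $p_j$ to the arm of $S\setminus\{b\}$ with the $j$-th smallest gap, which is at least $\Delta_j$.

Let $R_0$ be the corresponding weighted average of the $\hat\mu_a(t_i)$. By (P2), $R_0\ge c_v$. In Cases 2 and 3, take $Z=\hat\mu_b(s_b)-R_0$. In Case 4, take $Z=\hat\mu_b(t_1)-R_0-\frac23d_u$.

In each case $Z\le0$ and $\|Z\|^2\le(1+\sum_jp_j^2)/t_i$. In Case 4, the second bound uses (4) and $F_u\le G$. Hence $M(Z)^2/\|Z\|^2\ge B_i$.

**Step 6: Conclusion.** For each $i$, fix the maximizers in advance. Use the test of Step 4 if $A_i\ge B_i$, and that of Step 5 otherwise. Fix also one choice of $D$ for each possible value of $(v,\ell,x,t')$.

A test is then determined by:

- the case, and $i,u,\ell,s_b,m_b,s_u,m_u$;
- the vectors $x,t',r$ in Step 4, or the set $S$ in Step 5.

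These are at most $3K+5\le6K$ parameters, each with at most $T+1$ values. A union bound and (3) finish the proof. ∎

### 5.2 Proof of Theorem 1

**Step 1: Properties of the recursion.** Each $\Gamma_k$ is finite, positive, symmetric, concave, homogeneous and nondecreasing. Moreover $\Gamma_{k+1}(\Delta,x)\le\Gamma_k(\Delta)$ for all $x$.

**Lemma 4.** *The maximum in (1) is attained, and $n_1=n_2\ge n_3\ge\dots\ge n_K>0$. For each $k\ge2$:*

*(i) There are $0\le z_1=z_2\le\dots\le z_k=1$ such that $\sum_{j\le k}n_jz_j^2=\Gamma_k(1+z_1,\dots,1+z_{k-1})^2$.*

*(ii) There is $p\in\mathcal P_k$ such that, for all $\Delta\in(0,\infty)^{k-1}$,*
$$\Gamma_k(\Delta)^2\le\frac{(\sum_{j<k}p_j\Delta_j)^2}{1/n_k+\sum_{j<k}p_j^2/n_j}.$$

*(iii) We have $\gamma_k\le n_k\le\frac k{k-1}\gamma_k$. If $K\geq 3$, then $n_3=\big(\frac1{\gamma_3}-\frac1{4\gamma_2}\big)^{-1}$.*

*Proof.* Taking $z=0$ in (1) gives $n_k\ge\gamma_k>0$. The first term in (1) is at most $\gamma_2(1+z_1)^2$, and $n_1=2\gamma_2$. So the bracket tends to $-\infty$ at infinity, and the maximum is attained. For $k=2$ it is attained at $z_1=1$, and $n_2=2\gamma_2$. Since $\Gamma_{k+1}\le\Gamma_k$, we have $n_{k+1}\le n_k$.

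Let $(z_1,\dots,z_{k-1})$ be a maximizer. Sorting it increasingly cannot lower the bracket. For $k\ge3$, neither can averaging $z_1$ and $z_2$, by concavity and symmetry. Do both, and put $z_k=1$.

On the open convex cone $U=\{y\in\mathbb R^k:y_k+y_j>0\text{ for all }j<k\}$, define
$$\Phi(y)=\Gamma_k(y_k+y_1,\dots,y_k+y_{k-1}),\qquad|y|^2=\sum_{j\le k}n_jy_j^2.$$
By (1) and homogeneity, $\Phi(y)\le|y|$ whenever $y_k>0$. Negative coordinates are covered too, since replacing them by $0$ can only increase $\Phi$ and decrease $|y|$.

Equality holds at $y=z$, where the norm is differentiable, with gradient $\theta_j=n_jz_j/|z|$. Since $\Phi$ is concave, for every $y\in U$,
$$\Phi(y)\le\Phi(z)+\Phi'(z;y-z)\le|z|+\theta\cdot(y-z)=\theta\cdot y.$$
The function $\Phi$ is unchanged by translations along $(1,\dots,1,-1)$, so $\theta_k=\sum_{j<k}\theta_j$. This reads $n_k=\sum_{j<k}n_jz_j$, and it gives $z_j\le n_k/n_j\le1$. This proves (i).

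Let $p_j=\theta_j/\theta_k$ for $j<k$. This is a probability vector. Taking $y=(\Delta,0)$ and using $\sum_{j\le k}\theta_j^2/n_j=1$, we get
$$\Gamma_k(\Delta)\le\theta_k\sum_{j<k}p_j\Delta_j\ \text{ for all }\Delta,\qquad\frac1{n_k}+\sum_{j<k}\frac{p_j^2}{n_j}\le\theta_k^{-2}.$$
Both inequalities survive sorting $p$ decreasingly and, for $k\ge3$, averaging $p_1$ and $p_2$. After these operations $p\in\mathcal P_k$, which proves (ii).

Let $\bar z$ be the average of $z_1,\dots,z_{k-1}$. By (i), concavity, symmetry and the Cauchy–Schwarz inequality,
$$n_k\big(1+(k-1)\bar z^2\big)\le\sum_{j\le k}n_jz_j^2\le\gamma_k(1+\bar z)^2\le\frac{k\,\gamma_k}{k-1}\big(1+(k-1)\bar z^2\big).$$
Finally, $n_3=\max_{x\ge0}[\gamma_3(1+x)^2-4\gamma_2x^2]$, which has the stated value. ∎

**Step 2: The upper bound.** For $T\ge T_0$, the numbers $t_k=\lfloor Tn_k/N_K\rfloor$ form a schedule, and $\rho t_k\ge t_k+1\ge Tn_k/N_K$. By Lemma 4(ii) and $\Gamma\le\Gamma_k$,
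$$A_k(t)\ge\frac{T}{\rho N_KC}\qquad\text{for all }k\geq 2.$$
Also $T/\rho^2\ge T\big(1-2/(t_K+1)\big)\ge T-T_0$. Part (a) now follows from Theorem 3.

**Step 3: The $K$ problems.** As in Carpentier and Locatelli (2016), we use one base problem and one alternative for each suboptimal arm. Here the scales are widely separated, and the alternatives are shaped by Lemma 4(i).

Let $z^k$ be the vector of Lemma 4(i). For a small $\eta>0$, put $\delta_k=\eta^{2(K-k)+1}$. In $\mathcal G^1$, arm $a$ has mean $\frac12-\eta\delta_a$, so arm $1$ is best. For $k\ge2$, the problem $\mathcal G^k$ has means
$$\tfrac12-\delta_kz^k_a\ \ (a<k),\qquad\tfrac12+\delta_k\ \ (a=k),\qquad\tfrac12-\eta\delta_a\ \ (a>k).$$
We have $\eta\delta_a\le\eta\delta_k$ for $a\le k$, and $\eta\delta_a\ge\delta_k/\eta$ for $a>k$. So, as $\eta\to0$, in both models,
$$\mathrm{KL}(\nu^1_a,\nu^k_a)=\frac{\delta_k^2}{2\sigma^2}\big((z^k_a)^2+o(1)\big)\ \ (a\le k),\qquad\frac1{C(\mathcal G^k)}=\delta_k^2\Big(\sum_{a\le k}n_a(z^k_a)^2+o(1)\Big).\tag{10}$$
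The divergence is zero for $a>k$.

**Step 4: One alternative is undersampled.** Let $w_1,\dots,w_K\ge0$ have sum at most $1$, and put $W_j=\sum_{a\le j}(N_Kw_a-n_a)$. Since $W_K\le0$, there is a smallest $k\ge2$ with $W_k\le0$. Write $z=z^k$. Summing by parts, and using $z_1=z_2$ and $z_k=1$,
$$\sum_{a\le k}(N_Kw_a-n_a)z_a^2=W_k-\sum_{2\le j<k}W_j\,(z_{j+1}^2-z_j^2)\le0.$$
By (10), we can therefore fix $\eta$ so small that for every such $w$, some $k\ge2$ satisfies
$$\sum_aw_a\,\mathrm{KL}(\nu^1_a,\nu^k_a)\le\frac{1+\varepsilon/2}{2\sigma^2N_K\,C(\mathcal G^k)}.\tag{11}$$

**Step 5: A change of measure.** Let $T_a$ be the number of pulls of arm $a$. For two problems with laws $\mathbb P,\mathbb P'$, and any event $\mathcal E$ determined by the run, Lemma 1 of Kaufmann et al. (2016) implies
$$\sum_a\mathbb E[T_a]\,\mathrm{KL}(\nu_a,\nu'_a)\ge\mathbb P(\mathcal E)\log\frac1{\mathbb P'(\mathcal E)}-\log2.\tag{12}$$
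Suppose that the term $k=1$ in part (b) is less than $1$. Then $\mathcal E=\{\hat k_T=1\}$ has probability $1-o(1)$ under $\mathcal G^1$, uniformly over strategies. Apply (11) to $w_a=\mathbb E_{\mathcal G^1}[T_a]/T$. For the resulting $k$, (12) gives
$$(1-o(1))\log\frac1{\mathbb P_{\mathcal G^k}(\hat k_T\ne k)}\le\log2+\frac{(1+\varepsilon/2)T}{2\sigma^2N_K\,C(\mathcal G^k)}.$$
Part (b) follows for large $T$. ∎

### 5.3 Proof of Corollary 2

For $H$ we have $\gamma_k=1/(k-1)$, and for $C_{\rm fc}$ we have $\gamma_k=(1+\sqrt{k-1})^{-2}$. Parts 1 and 2 follow from Lemma 4(iii). For the bounds on $N_K(H)$, note that $N_K(H)-3-\sum_{j<K}1/j$ lies in $[0,0.645]$, and that $\sum_{j<K}1/j-\log K$ lies in $[0,0.578]$.

For part 3, take $\mathcal Q=\mathcal G^1$ in the definition of $R^{\rm go}$. An answer $J\ne1$ gives the value $0$. For $J=1$, (11) gives at most $(1+\varepsilon/2)/(2\sigma^2N_K)$. Hence $R^{\rm go}\le1/(2\sigma^2N_K)$.

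Conversely, Theorem 1(a) achieves the rate $1/(2\sigma^2N_K)$, and no achievable rate exceeds $R^{\rm go}$ (Komiyama et al., 2022, Theorem 1). ∎

## 6. Elimination without appeal

Let $w_1=w_2\ge\dots\ge w_K>0$ sum to $1$, and let $t_k=\lfloor w_kT\rfloor$. The *elimination strategy* with proportions $w$ runs rules 1 and 2 only, and returns the leader. Up to rounding, this covers uniform sampling, Successive Rejects, and every batched elimination rule with a fixed schedule that ranks arms by their overall means. The *exponent* of a strategy on a problem is $\liminf-\frac1T\log\mathbb P(\hat k_T\ne b)$.

**Theorem 5.** *Consider the Gaussian model with $K\ge3$, and any elimination strategy.*

*(a) For suitable proportions, Successive Rejects with Appeals has an exponent at least as large on every problem, and strictly larger on some problem.*

*(b) The elimination strategy does not attain the price $N_K(C)$ for any regular $C$.*

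*Proof.* We first show that the exponent of the elimination strategy is at most $B_k(w)/(2\sigma^2)$, for every $k\ge2$.

Let $c\in(0,\Delta_{k-1})$ solve $c=\sum_{j<k}(\Delta_j-c)_+$. Taking $p_j=(\Delta_j-c)_+/c$ gives
$$B_k(w)\ge w_k\Big(c^2+\sum_{j<k}(\Delta_j-c)_+^2\Big).$$
Modify the problem as follows. Lower the mean of $b$ to $\mu_b-c-\eta$, for a small $\eta>0$. Among the next $k-1$ arms, raise to $\mu_b-c$ those that are below this level.

In the modified problem, $b$ has rank exactly $k$. So with probability tending to $1$, it is discarded at the end of round $t_k$. Apply (12) to the first $t_k$ rounds, with $\mathbb P$ the modified problem, and let $\eta\to0$. This gives the claimed bound.

(a) By Theorem 3, appeals with the same proportions do at least as well on every problem. For strictness, consider two cases.

Suppose first that $\frac{k-1}kw_k<\frac{w_1}2$ for some $k\geq 2$. Take the problem with all gaps equal to $1$. There $B_k=\frac{k-1}kw_k$, so every $k$ that minimizes $B_k$ has $w_k<w_1$. For such a $k$, the choice $p_j\propto w_j$ gives
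$$A_k\ge\Big(\frac1{w_k}+\frac1{w_1+\dots+w_{k-1}}\Big)^{-1}>B_k .$$
The improvement is therefore strict on this problem.

Otherwise, $w_k\ge\frac k{k-1}\cdot\frac{w_1}2$ for all $k\ge2$. Use instead the schedule of Theorem 1 for $C=\Delta_1^{-2}$. By Lemma 4, $n_1=2$, $n_k\le\frac k{k-1}$ and $n_3=\frac43<\frac32$, so $N_K<2/w_1$. On every problem, the resulting exponent is at least
$$\frac{\Delta_1^2}{2\sigma^2N_K}>\frac{w_1\Delta_1^2}{4\sigma^2}=\frac{B_2(w)}{2\sigma^2}.$$

(b) Suppose that the elimination strategy attains the price $L$. Take $k-1$ gaps equal to $1$ and let the others tend to infinity. This gives $\frac{k-1}kw_k\ge\gamma_k/L$. Summing over $k$ and using $w_1=w_2$,
$$L\ge2\gamma_2+\sum_{k=2}^K\frac k{k-1}\gamma_k.$$
By Lemma 4(iii), the right-hand side exceeds $N_K$, because $n_3\le\frac43\gamma_3$. ∎

For $H$, the last bound exceeds $N_K(H)$ by less than $0.65$. Appeals are what closes the gap exactly, but we do not claim a large numerical gain over a well-tuned elimination schedule.

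## Conclusion

For every regular complexity and every number of arms, the optimal fixed budget guarantee is given by the recursion (1), and one explicit family of strategies attains it. This covers the complexity $H$ in the setting of Carpentier and Locatelli (2016), and the fixed confidence complexity for Gaussian arms.

The result has three limits. It concerns exponents, and the factor $(T+1)^{6K}$ makes the upper bound informative only for large budgets. The strategy needs to know $T$. Finally, the upper bound uses concavity, so the theorem does not cover $H_2=\max_j(j+1)\Delta_j^{-2}$. We do not know whether (1) remains exact for such complexities.
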